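# Compact Allocation Plans for Small Contracts: Near-Optimal Online Matching with I.I.D. Forecasts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A compact allocation plan summarizes a forecast of user visits in a few numbers per advertising contract. The known near-optimality guarantees for such plans need fractional assignments or large contracts. We ask how large a plan must be when contracts can be arbitrarily small and the server must compete with the best online algorithm that holds the entire forecast.

We answer this question for i.i.d. visits and the objective of maximizing the expected number of delivered impressions. For $n$ contracts, $T$ visits, and any demands and forecast, a plan of $\mathrm{poly}(1/\varepsilon)$ words per contract achieves a $1-\varepsilon$ fraction of the online optimum. A word has $O(\log(nT/\varepsilon))$ bits. The server counts deliveries and may take exponential time. Conversely, $\Omega(\log n)$ bits per contract are necessary for a small constant $\varepsilon$. The main step shows that each visit can be restricted to $\mathrm{poly}(1/\varepsilon)$ of its contracts, chosen without regard to time or history, while losing only an $\varepsilon$ fraction of the online optimum.

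**Categories and Subject Descriptors:** F.2.0 [Analysis of Algorithms and Problem Complexity]: General

**General Terms:** Algorithms, Theory

**Keywords:** Online Stochastic Matching, Allocation Plans, Sparsification

## 1. INTRODUCTION

A publisher of display advertising holds thousands of contracts, each asking for some number of impressions from a targeted audience. The publisher can forecast its traffic, but the forecast has far too many types of visits to be copied to every ad server. Vee, Vassilvitskii and Shanmugasundaram [18] showed that it need not be copied. From one dual value per contract, a server can reconstruct the optimal fractional allocation of each arriving visit. When contracts are large, little is lost by rounding this allocation at random.

Small contracts behave differently. Suppose that a visit is eligible for contracts $a$ and $a'$, each of which needs one more impression. Later visitors eligible for $a$ can also be given to a contract $b$, and those eligible for $a'$ can also be given to $b'$. If $b$ is unfilled and $b'$ is filled, the server should choose $a$, because the later visitors of $a$ will still be of use. The right decision depends on contracts for which the visit is not even eligible, and on the part of the forecast that links them. With longer chains, it may depend on the whole graph.

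This raises three difficulties. The first is the benchmark. The fractional optimum is now out of reach, and the best that a forecast can offer is the value of a dynamic program with exponentially many states.

The second is size. Algorithms designed for small contracts, beginning with that of Feldman et al. [10], typically consult a table with an entry for each type of visit. Vee et al. gave this table as a reason why that algorithm could not be used in their setting.

The third is that sampling does not suffice. It reduces the number of types to roughly the number $n$ of contracts, but a sampled visit may be eligible for half of them. The sample then occupies about $n^2$ bits.

### 1.1 Compact plans for small contracts

Can a constant number of words per contract carry nearly the full value of a forecast, whatever the demands? We show that it can, when the $T$ visits are i.i.d. and the goal is to maximize expected total delivery. Write OPT for the value of the best online algorithm that knows the forecast. In this model we prove the following.

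- **Few choices suffice (Theorem 2).** Each visit can be restricted to a random menu of $\mathrm{poly}(1/\varepsilon)$ eligible contracts, drawn according to its type alone, so that the online optimum remains at least $(1-\varepsilon)\mathrm{OPT}$.
- **Compact plans exist (Theorem 3).** A plan of $n\cdot\mathrm{poly}(1/\varepsilon)$ words of $O(\log(nT/\varepsilon))$ bits lets a server deliver $(1-\varepsilon)\mathrm{OPT}$ in expectation. The size does not depend on the number of types.
- **The size is optimal in $n$ (Theorem 4).** For a small constant $\varepsilon$, plans need $\Omega(n\log n)$ bits, even with unit demands and $T=n/2$. Moreover, a server that looks only at the eligible contracts and their histories cannot be near-optimal, whatever its plan.

Thus, for small fixed $\varepsilon$ and polynomially many visits, the worst-case plan size is $\Theta(n\log n)$ bits. These results concern information, not running time. Neither our pre-processing nor our server is claimed to be efficient, and the server, unlike that of [18], keeps a delivery counter per contract.

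Our plan is a small artificial forecast. The server computes the prices that would be optimal for that forecast and applies them to the real visits. The work lies in showing that a small forecast of high value exists. To do so, we imitate the optimal algorithm. Assignments that it makes often go on the menu and are copied. When it makes a rare assignment, we leave that contract pending, and use the visit to fill a contract left pending earlier.

This works if the pending contracts are weakly correlated, which an optimal algorithm gives us no reason to expect. We therefore analyze it under a slightly altered law of the visits, chosen to make the correlations weak. The alteration has small relative entropy, so it barely changes what an online algorithm can earn.

### 1.2 Related work

The plans of [18] were made practical by Bharadwaj et al. [3]. One parameter per offline node also suffices for many other fractional allocation problems [6, 13], and static prices can be learned from samples when budgets are large [17]. All of these results concern settings in which the fractional optimum can be approached online.

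For unit demands, the line of work started by [10] studies the worst-case competitive ratio. Huang, Shu and Yan [12] improved the ratio by using many choices per visit instead of two. Dütting, Feldman and Molina [8] recently determined the optimal ratio for known Poisson rates. Other work compares efficient algorithms with the online optimum, and obtains constant factors and hardness results for weighted, non-identical arrivals [5, 15]. These papers place no limit on the stored forecast. Our guarantee holds instance by instance, so in our model a compact plan inherits the guarantee of every such algorithm up to a factor $1-\varepsilon$.

Closest to Theorem 2 is the work of Ahmadian, Cohen and Roghani [1, 2], from whom we take the word *menu*. They show that bounded menus nearly preserve the expected size of a maximum matching, computed offline once all menus have arrived. They allow non-identical arrivals, which we do not. Preserving the offline optimum does not imply preserving the online optimum, which can be smaller by a constant factor.

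Several of our tools have known sources. Trading entropy for weak correlations is the idea behind the decompositions of Raghavendra and Tan [16] and Eldan [9]; Lemma 2 is a variational form suited to matchings. Paying for a change of law one visit at a time is Marton's argument [14]. Online rounding of spread fractional matchings goes back to Cohen and Wajc [7], and our proof of Lemma 4 uses the rescaling of Blikstad et al. [4]. The balanced routing in Section 4 is Fujishige's lexicographically optimal base [11].

## 2. BACKGROUND AND DEFINITIONS

### 2.1 General framework

There is a set $J$ of $n$ contracts with integer demands $d_j\ge1$, and a finite set $I$ of types. Type $i$ has a neighborhood $\Gamma(i)\subseteq J$, a probability $p_i>0$, and a *supply* $s_i=Tp_i$. The *forecast* $\mathcal D$ is the law of the neighborhood of a random type.

The neighborhoods $\Gamma_1,\dots,\Gamma_T$ of the visits are drawn independently from $\mathcal D$. On seeing $\Gamma_t$, an online algorithm either assigns the visit irrevocably to an unfilled contract in $\Gamma_t$ or discards it. Its *delivery* is the number of assigned visits. Let $\mathrm{OPT}(\mathcal D)$ be the largest expected delivery of an online algorithm that knows $\mathcal D$. We write $\mathrm{OPT}_T$ when the horizon matters.

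### 2.2 Plans and menus

A *plan* is a bit string computed from the instance in a pre-processing phase. A *server* is an online algorithm that is given $J$, $d$, $T$ and the plan, but not $\mathcal D$. A *word* has $O(\log(nT/\varepsilon))$ bits.

DEFINITION 1. *A* menu rule of size $K$ *specifies, for each type $i$, a random subset of $\Gamma(i)$ with at most $K$ elements. The* thinned forecast $\tilde{\mathcal D}$ *is the law of this subset for a random type.*

### 2.3 Prices and robustness

Fix a forecast $\mathcal B$. Let $V_t(r)$ be the optimal expected delivery under $\mathcal B$ from visits $t+1,\dots,T$, when the residual demands are $r$. The *price* of contract $j$ at visit $t$ is
$$\alpha_{tj}(r)=V_t(r)-V_t(r-e_j)$$
if $r_j\ge1$, and is $1$ otherwise. Prices lie in $[0,1]$, since removing a unit of demand costs at most one assignment. Put $g(\Gamma,\alpha)=\max_{j\in\Gamma}(1-\alpha_j)$, with $g(\emptyset,\alpha)=0$. The Bellman equation is
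$$V_{t-1}(r)=V_t(r)+\mathbb E_{\Gamma\sim\mathcal B}\,g(\Gamma,\alpha_t(r)),\qquad V_T=0 .$$
The *price algorithm of $\mathcal B$* assigns each visit to its cheapest unfilled eligible contract, if there is one. It can be run on any visits, including those that $\mathcal B$ never produces.

Consider any run of any algorithm. Let $\alpha_t$ be the prices at the residual demands just before visit $t$. Let $G_t=1-\alpha_{tj}$ if the visit is assigned to $j$, and $G_t=0$ if it is discarded. Summing the Bellman equation along the run gives the standard identity
$$\text{delivery}=\mathrm{OPT}(\mathcal B)+\sum_{t=1}^T\bigl(G_t-\mathbb E_{\Gamma\sim\mathcal B}\,g(\Gamma,\alpha_t)\bigr).\tag{1}$$
Always $G_t\le g(\Gamma_t,\alpha_t)$, with equality for the price algorithm.

We compare forecasts by their *excess*,
$$\mathrm{ex}(\mathcal A,\mathcal B)=\max_{C\subseteq J}\Bigl(\Pr_{\mathcal A}[\Gamma\cap C\ne\emptyset]-\Pr_{\mathcal B}[\Gamma\cap C\neq\emptyset]\Bigr).$$
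The excess is nonnegative, satisfies the triangle inequality, and is at most the total variation distance. For a thinned forecast, $\mathrm{ex}(\tilde{\mathcal D},\mathcal D)=0$.

LEMMA 1. *(a) On i.i.d. visits from $\mathcal A$, the price algorithm of $\mathcal B$ has expected delivery at least $\mathrm{OPT}(\mathcal B)-T\,\mathrm{ex}(\mathcal B,\mathcal A)$.*

*(b) Let the visits and assignments be adapted to any filtration $(\mathcal F_t)$, and let $\mathcal A_t$ be the law of $\Gamma_t$ given $\mathcal F_{t-1}$. Then the expected delivery is at most $\mathrm{OPT}(\mathcal B)+\sum_t\mathbb E\,\mathrm{ex}(\mathcal A_t,\mathcal B)$.*

PROOF. Let $C_\theta=\{j:1-\alpha_j>\theta\}$. Then $g(\Gamma,\alpha)=\int_0^1\mathbf 1[\Gamma\cap C_\theta\ne\emptyset]\,d\theta$, so $\mathbb E_{\mathcal A}\,g-\mathbb E_{\mathcal B}\,g\le\mathrm{ex}(\mathcal A,\mathcal B)$ for every price vector and every two forecasts. The prices $\alpha_t$ are determined before visit $t$. Both claims follow by taking expectations in (1). □

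By part (b), side information about the current visit, such as its type, cannot raise the optimum. We use this freely.

## 3. SHORT MENUS

In this section we construct short menus for unit demands, with an additive loss. Section 4 extends the result to all demands and makes the loss multiplicative.

THEOREM 1. *Suppose that all demands are $1$, that $m\ge\max\{n,T\}$, and that $1/\eta\ge4$ is an integer. There is a menu rule of size $5\eta^{-24}$ with*
$$\mathrm{OPT}(\tilde{\mathcal D})\ge\mathrm{OPT}(\mathcal D)-19\eta m .$$

We may assume $T\ge1/\eta$. Otherwise, either $m\le\eta^{-2}$ and we keep the full neighborhoods, or $\mathrm{OPT}(\mathcal D)\le T\le\eta m$ and empty menus suffice. Divide the visits into $1/\eta$ consecutive *windows*, each of length at most $2\eta T$.

Fix a deterministic optimal algorithm for $\mathcal D$, which we call the *reference algorithm*. For a sequence of types $\omega\in I^T$, let $X_{ijw}\in\{0,1\}$ indicate that it assigns a visit of type $i$ to contract $j$ during window $w$. Put
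$$L_{iw}=\sum_jX_{ijw},\qquad M_{jw}=\sum_iX_{ijw},\qquad Y=\sum_{i,j,w}X_{ijw}.$$
We call the variables $X_{ijw}$, $L_{iw}$ and $M_{jw}$ *features*. Each feature $f$ has a *scale* $\sigma_f$, equal to $s_i$ for $X_{ijw}$ and $L_{iw}$, and to $1$ for $M_{jw}$.

### 3.1 Key property: Weak correlations under a nearby law

Let $P=p^{\otimes T}$ be the true law of $\omega$. For another law $Q$ on $I^T$, write $\bar f=\mathbb E_Qf$ and
$$\Theta=\sum_{t=1}^T\mathbb E_Q\,d_{TV}\bigl(Q(\omega_t\in\cdot\mid\omega_1,\dots,\omega_{t-1}),\;p\bigr).$$

LEMMA 2. *There is a law $Q$ with the following properties.*

*(a) $\bar Y-4\Theta\ge\mathrm{OPT}(\mathcal D)-5\eta m$.*

*(b) If $F=\sum_fc_ff$ involves only features with $\bar f\le\sigma_f$, then*
$$\mathrm{Var}_QF\le6\eta^{-2}\sum_fc_f^2\sqrt{\bar f\sigma_f}.$$

PROOF. Let $\phi(y)=\int_0^y\sqrt{x/(1+x)}\,dx$. Then $0\le\phi(y)\le y$, and $\phi''(y)=\frac12y^{-1/2}(1+y)^{-3/2}>0$ for $y>0$. In particular, $\phi''(y)\ge1/(6\sqrt y)$ on $(0,1]$. Choose $Q$ to maximize the continuous function
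$$\Psi(Q)=\bar Y+\eta\sum_f\sigma_f\,\phi(\bar f/\sigma_f)-\eta^{-1}\mathrm{KL}(Q\|P)$$
over all laws on the finite set $I^T$.

The features sum to $3Y\le3m$, so the middle term lies in $[0,3\eta m]$. From $\Psi(Q)\ge\Psi(P)$ we get
$$\bar Y-\eta^{-1}\mathrm{KL}(Q\|P)\ge\mathrm{OPT}(\mathcal D)-3\eta m .$$
Pinsker's inequality, Cauchy–Schwarz and the chain rule give $\Theta\le\sqrt{T\,\mathrm{KL}(Q\|P)/2}$. Hence $4\Theta\le\eta^{-1}\mathrm{KL}(Q\|P)+2\eta T$, which proves (a).

For (b), ignore the features with $\bar f=0$, since they vanish on the support of $Q$. For small $|\delta|$, the measure $Q_\delta=(1+\delta(F-\bar F))Q$ is a law with the same support as $Q$. The mean of $f$ under $Q_\delta$ is $\bar f+\delta\,\mathrm{Cov}_Q(f,F)$. The second derivative of $\mathrm{KL}(Q_\delta\|P)$ at $\delta=0$ is $\mathrm{Var}_QF$. Since $\Psi(Q_\delta)$ has a maximum at $0$,
$$\sum_f\frac{\phi''(\bar f/\sigma_f)}{\sigma_f}\,\mathrm{Cov}_Q(f,F)^2\le\eta^{-2}\,\mathrm{Var}_QF .$$
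All terms on the left are nonnegative. Applying Cauchy–Schwarz to $\mathrm{Var}_QF=\sum_fc_f\mathrm{Cov}_Q(f,F)$ yields
$$(\mathrm{Var}_QF)^2\le\Bigl(\sum_f\frac{c_f^2\,\sigma_f}{\phi''(\bar f/\sigma_f)}\Bigr)\,\eta^{-2}\,\mathrm{Var}_QF .$$
Finally, $\sigma_f/\phi''(\bar f/\sigma_f)\le6\sqrt{\bar f\sigma_f}$ when $\bar f\le\sigma_f$. □

For the rest of this section, $\omega$ is drawn from $Q$.

### 3.2 Deferring the rare assignments

Write $x_{ijw}=\bar X_{ijw}$ and $\tau=\eta^{24}$. We use $u=(i,w)$ for a type in a window, with $s_u=s_i$, and $v=(j,w)$ for a contract in a window.

Call $u$ *regular* if $\bar L_u\le4\eta s_u$. If $(i,w)$ is regular, call the triple $(i,j,w)$ *heavy* when $x_{ijw}\ge\tau s_i$, and *light* when $0<x_{ijw}<\tau s_i$. Each type belongs to at most $4/\tau$ heavy triples.

Irregular pairs matter little. Let $N_u\ge L_u$ count the visits of type $i$ in window $w$, so that $\mathbb E_PN_u\le2\eta s_u$. If $u$ is irregular, then $\bar L_u\le\bar N_u\le2(\bar N_u-\mathbb E_PN_u)$. Also,
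$$\sum_u(\bar N_u-\mathbb E_PN_u)^+\le\sum_{t,i}\bigl(Q(\omega_t=i)-p_i\bigr)^+\le\Theta .$$
Therefore
$$\sum_{\text{heavy}}x_{ijw}+\sum_{\text{light}}x_{ijw}\ge\bar Y-2\Theta .\tag{2}$$

A visit is *free* if the reference algorithm assigns it through a light triple. A contract becomes *pending* when the reference algorithm fills it through a triple that is not heavy. Let $A_u$ count the free visits of $u$, and let $B_{(j,w)}$ indicate that $j$ becomes pending in window $w$. Write $a_u=\bar A_u$ and $b_v=\bar B_v$.

If $u$ is irregular, then $A_u=0$. Otherwise, $A_u$ is $L_u$ minus the heavy features at $u$. Similarly, $B_v$ is $M_v$ minus the heavy features at $v$. Distinct $u$ involve disjoint features, as do distinct $v$. A heavy triple satisfies $\sqrt{x_{ijw}s_i}\le x_{ijw}/\sqrt\tau$. So the sum of $\sqrt{\bar f\sigma_f}$ is at most $2s_u/\sqrt\tau$ over the features of $A_u$, and at most $2/\sqrt\tau$ over those of $B_v$. Lemma 2(b) now gives, for all coefficients $c$,
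$$\mathrm{Var}\sum_uc_uA_u\le12\eta^{-14}\sum_uc_u^2s_u,\qquad \mathrm{Var}\sum_vc_vB_v\le12\eta^{-14}\sum_vc_v^2 .\tag{3}$$

We next match free visits fractionally to contracts that are already pending. The matching is a matrix with a row for each free visit and a column for each $v$.

LEMMA 3. *For each $u=(i,w)$ there is a fixed vector $\nu_u\ge0$ of total mass at most $1$, supported on columns $(j,w')$ with $j\in\Gamma(i)$ and $w'<w$, for which the following holds. Each free visit of $u$ can be given, on arrival, a row $y\ge0$ determined by the types seen so far, such that:*

1. *$y_v\le\eta^{20}B_v$ and $y_v\le\eta^{-2}\nu_u(v)$ for every $v$;*
2. *every row sums to at most $1$, and every column to at most $1-\eta$;*
3. *the expected sum of all entries is at least $\sum_{\text{light}}x_{ijw}-\Theta-12\eta m$.*

PROOF. We first pair free visits with earlier pending contracts in expectation. Fix a type $i$. Lay intervals $H_1,H_2,\dots$ of lengths $a_{i1},a_{i2},\dots$ end to end on the line. Let $\theta_{ww'}$ be the length of $(H_w-4\eta s_i)\cap H_{w'}$. Since $a_{iw}\le4\eta s_i$, this length is zero unless $w'<w$. For $u=(i,w)$ and $v=(j,w')$, put
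$$z_{uv}=\theta_{ww'}\,x_{ijw'}/a_{iw'}$$
if $(i,j,w')$ is light, and $z_{uv}=0$ otherwise. Then
$$z_{uv}\le\tau s_u,\qquad\sum_vz_{uv}\le a_u,\qquad\sum_uz_{uv}\le b_v .$$
The shift loses mass at most $4\eta s_i$ for type $i$, and so at most $4\eta T$ in all. Now reset $z_{uv}$ to zero whenever $a_u<\eta^2s_u$ or $b_v<\eta^2$. As there are $1/\eta$ windows, this loses at most $\eta T+\eta n$. Thus
$$\sum_{u,v}z_{uv}\ge\sum_{\text{light}}x_{ijw}-6\eta m .\tag{4}$$

Put $\nu_u(v)=z_{uv}/a_u$ and $k_{uv}=z_{uv}/(a_ub_v)$, both taken to be zero when $z_{uv}=0$. Then $k_{uv}\le\eta^{20}$ and $k_{uv}\le\eta^{-2}\nu_u(v)$. Define
$$R_u=\sum_vk_{uv}B_v,\qquad C_v=\sum_uk_{uv}A_u .$$
Both have mean at most $1$. Because of the reset, this implies $\sum_vk_{uv}\le\eta^{-2}$ and $\sum_uk_{uv}s_u\le\eta^{-2}$. By (3), each has variance at most $12\eta^{-14}\cdot\eta^{20}\cdot\eta^{-2}=12\eta^4$. Hence
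$$\mathbb E|R_u-\bar R_u|\le4\eta^2,\qquad\mathbb E|C_v-\bar C_v|\le4\eta^2 .\tag{5}$$

When a free visit of $u$ arrives, start with the row $(k_{uv}B_v)_v$, which depends only on earlier windows. Scale it down so that its sum is $\min\{1,R_u\}$. Then reduce its entries as needed to keep every column sum at most $1$. The rows of the lemma are these rows multiplied by $1-\eta$. Properties 1 and 2 follow.

It remains to count what is lost. For $t$ in window $w$, let $\psi_t(i)=\min\{1,|R_{(i,w)}-\bar R_{(i,w)}|\}$. After scaling, the row of a free visit $t$ of $u$ has sum at least $\bar R_u-\psi_t(\omega_t)$. The terms $\bar R_u$ have expected total $\sum_ua_u\bar R_u=\sum_{u,v}z_{uv}$. The function $\psi_t$ takes values in $[0,1]$ and is determined before visit $t$, so by (5),
$$\sum_t\mathbb E\,\psi_t(\omega_t)\le\sum_{t,i}p_i\,\mathbb E\,\psi_t(i)+\Theta\le4\eta^2T+\Theta\le\eta m+\Theta .$$
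Truncating column $v$ loses at most $(C_v-1)^+$. Over the $n/\eta$ columns, the expected loss is at most $4\eta m$ by (5). The factor $1-\eta$ loses at most $\eta m$. Together with (4), these bounds give property 3. □

### 3.3 Rounding within the menus

LEMMA 4. *Suppose that the rows of a fixed nonnegative matrix arrive online, with entries at most $\eta^{20}$, row sums at most $1$, and column sums at most $1-\eta$. One can pick at most one column per row, never picking a column twice, so that a row $y$ makes a pick with probability at least $\sum_vy_v-\eta$. Given the earlier picks, it picks $v$ with a probability $q_v\le y_v/\eta$.*

PROOF. Keep a weight $Z_v$ for each column, initially $1$. For a row $y$, let $S=\sum_vy_vZ_v$, and pick $v$ with probability $q_v=y_vZ_v/\max\{1,S\}$. Set the weight of the picked column, if any, to $0$. Divide every other $Z_v$ by $1-q_v$.

While $v$ is unpicked, an update lowers $1/Z_v$ by $q_v/Z_v\le y_v$. By induction, $1/Z_v$ is at least $1$ minus the column sum so far. Hence $q_v<1$ and $Z_v\le1/\eta$ throughout.

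Each $Z_v$ is a martingale with mean $1$. For $v\ne v'$, an update multiplies the conditional expectation of $Z_vZ_{v'}$ by
$$\frac{1-q_v-q_{v'}}{(1-q_v)(1-q_{v'})}\le1 .$$
So distinct weights have nonpositive covariance, and $\mathrm{Var}\,S\le\sum_vy_v^2/\eta\le\eta^{19}$. Since $\mathbb ES=\sum_vy_v\le1$, the probability of a pick is
$$\mathbb E\min\{1,S\}\ge\mathbb ES-\mathbb E|S-\mathbb ES|\ge\sum_vy_v-\eta .\qquad\square$$

PROOF OF THEOREM 1. The menu of type $i$ contains every $j$ for which some triple $(i,j,w)$ is heavy. For each window $w$, it also contains the contracts of $\eta^{-4}$ independent draws from $\nu_{(i,w)}$, where the missing mass yields a blank draw. Its size is at most $4\eta^{-24}+\eta^{-5}\le5\eta^{-24}$.

Draw the types from $Q$, give each visit a fresh menu, and simulate the reference algorithm on the types. Copy each assignment that it makes through a heavy triple. Feed the row of each free visit to Lemma 4, and discard all other visits. The rows depend only on $\omega$, so Lemma 4 applies conditionally on $\omega$.

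The picks must be made from the menus. For a free visit of $u$, the pick probabilities satisfy $q_v\le\eta^{-3}\nu_u(v)$. Let $|q|=\sum_vq_v$. With probability $1-|q|$, pick nothing. Otherwise, examine the menu's draws from $\nu_u$ in turn, accepting a draw $v$ with probability $\eta^3q_v/\nu_u(v)$. Pick the first accepted column and assign the visit to its contract. If no draw is accepted, pick a column from $q/|q|$ for the purpose of updating the weights, but discard the visit.

Each draw is accepted with probability $\eta^3|q|$, and an accepted draw has law $q/|q|$. So the pick has exactly the law required by Lemma 4. The probability of a pick without an assignment is at most $|q|e^{-|q|/\eta}\le\eta$.

These assignments are feasible. The reference algorithm fills each contract at most once, so a pending contract never receives a copied assignment and has only one nonzero column. That column is picked at most once.

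By Lemmas 3 and 4 and by (2), the expected delivery is at least $\bar Y-3\Theta-14\eta m$. On the other hand, the excess of the conditional law of menu $t$ over $\tilde{\mathcal D}$ is at most the total variation distance between the conditional law of $\omega_t$ and $p$. Lemma 1(b) therefore bounds the same delivery by $\mathrm{OPT}(\tilde{\mathcal D})+\Theta$. With Lemma 2(a),
$$\mathrm{OPT}(\tilde{\mathcal D})\ge\bar Y-4\Theta-14\eta m\ge\mathrm{OPT}(\mathcal D)-19\eta m .\qquad\square$$

## 4. ARBITRARY SUPPLY AND DEMAND

The loss in Theorem 1 is too large when supply and demand are far out of balance. We now show that the unbalanced parts of an instance can be served with menus of size one.

THEOREM 2. *For all demands, every horizon $T$, every i.i.d. forecast $\mathcal D$ and every $\varepsilon\in(0,1)$, there is a menu rule of size $O(\varepsilon^{-48})$ with $\mathrm{OPT}(\tilde{\mathcal D})\ge(1-\varepsilon)\mathrm{OPT}(\mathcal D)$.*

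We need two elementary estimates. For $q\in[0,1]$, let $q\mathcal A$ be the forecast that draws from $\mathcal A$ with probability $q$ and is empty otherwise.

LEMMA 5. *(a) Let $Z$ be binomial with mean $\ell$, let $d\ge1$ be an integer, and let $h=\mathbb E\min\{Z,d\}$. Then $h\ge\ell-\ell^2/(2d)$ and $h\ge\min\{\ell,d\}/2$. If $\ell\ge2d$, then $h\ge(1-4/\ell)d$.*

*(b) With $\mu=qT$, we have $|\mathrm{OPT}_T(q\mathcal A)-\mathrm{OPT}_{\lceil\mu\rceil}(\mathcal A)|\le\sqrt\mu+1$.*

PROOF. (a) The first bound follows from $(Z-d)^+\le Z(Z-1)/(2d)$ and $\mathbb EZ(Z-1)\le\ell^2$. It gives the second bound for $\ell\le d$, and monotonicity in $\ell$ gives the rest. For the third, Chebyshev's inequality shows $\Pr[Z<d]\le4/\ell$.

(b) Let $Z$ count the visits drawn from $\mathcal A$. Revealing their positions in advance can only help, and an extra visit adds at most $1$ to the optimum. So $\mathrm{OPT}_T(q\mathcal A)\le\mathrm{OPT}_{\lceil\mu\rceil}(\mathcal A)+\mathbb E(Z-\lceil\mu\rceil)^+$. Conversely, running the optimal algorithm for horizon $\lceil\mu\rceil$ on these visits loses at most $\mathbb E(\lceil\mu\rceil-Z)^+$. Both errors are at most $\sqrt\mu+1$. □

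PROOF OF THEOREM 2. Write $\mathrm{OPT}=\mathrm{OPT}(\mathcal D)$. After rescaling $\varepsilon$, it suffices to prove a loss of $96\varepsilon\,\mathrm{OPT}$ when $1/\varepsilon\ge4$ is an integer.

Route the whole supply of each type with a nonempty neighborhood fractionally to its neighbors. Let $\ell_j$ be the load on $j$, and choose the routing that minimizes $\sum_j\ell_j^2/d_j$. Each type then uses only those of its neighbors with the least ratio $\ell_j/d_j$, since otherwise moving a little supply would lower the sum. Let
$$J_-=\{j:\ell_j<\varepsilon d_j\},\qquad J_+=\{j:\ell_j>d_j/\varepsilon\},\qquad J_0=J\setminus(J_-\cup J_+).$$
We write $\ell(\cdot)$ and $d(\cdot)$ for sums over sets of contracts.

The types that meet $J_-$ are routed entirely into $J_-$, so their total supply is $\ell(J_-)$. The types that miss $J_-$ and meet $J_0$ are exactly those routed into $J_0$. Call them *central*. Their total supply is $\mu=\ell(J_0)$. Let $q=\mu/T$, and let $\mathcal D_0$ be the law of $\Gamma(i)\cap J_0$ for a random central type (the empty forecast if $q=0$).

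Every assigned visit meets $J_-$, or is assigned into $J_+$, or is central and assigned into $J_0$. Hence
$$\mathrm{OPT}\le\ell(J_-)+d(J_+)+\mathrm{OPT}(q\mathcal D_0).\tag{6}$$
Sending visits independently according to the routing gives $\mathrm{OPT}\ge\frac12\sum_j\min\{\ell_j,d_j\}$, by Lemma 5(a). On $J_0$ this minimum is at least $\varepsilon\max\{\ell_j,d_j\}$, so
$$\max\{\mu,d(J_0)\}\le2\,\mathrm{OPT}/\varepsilon .\tag{7}$$

We now thin $\mathcal D_0$ to a forecast $\mathcal A$. Let $m=\max\{\lceil\mu\rceil,d(J_0)\}$. If $m\le\varepsilon^{-4}$, then $|J_0|\le\varepsilon^{-4}$, and we take $\mathcal A=\mathcal D_0$. Otherwise, $m\le4\,\mathrm{OPT}/\varepsilon$ by (7). Split each $j\in J_0$ into $d_j$ unit copies, and apply Theorem 1 with horizon $\lceil\mu\rceil$ and $\eta=\varepsilon^2$. Then replace each copy in a menu by its contract, which cannot lower the optimum. The menus have size at most $5\varepsilon^{-48}$. Using Lemma 5(b) twice, the loss is at most $19\varepsilon^2m+4\sqrt m\le23\varepsilon^2m$. In both cases,
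$$\mathrm{OPT}(q\mathcal A)\ge\mathrm{OPT}(q\mathcal D_0)-92\varepsilon\,\mathrm{OPT}.\tag{8}$$

Give the central types these menus. Give every other nonempty type a single contract, drawn according to the routing. The thinned forecast $\tilde{\mathcal D}$ is $\{j\}$ with probability $\ell_j/T$ for each $j\notin J_0$, is drawn from $\mathcal A$ with probability $q$, and is empty otherwise. By Lemma 5(a),
$$\mathrm{OPT}(\tilde{\mathcal D})\ge(1-4\varepsilon)\bigl(\ell(J_-)+d(J_+)\bigr)+\mathrm{OPT}(q\mathcal A).$$
Combining this with (6) and (8) completes the proof. □

## 5. OVERALL ALGORITHM

A menu rule is still a table indexed by types. The server does not need this table, however. By Lemma 1(a), prices computed for the thinned forecast work at least as well on the real visits, and a sample of menus is enough to compute good prices.

Indeed, let $\hat{\mathcal A}$ be the empirical law of $N$ independent draws from a forecast $\mathcal A$. Hoeffding's inequality and a union bound over $C\subseteq J$ give
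$$\Pr\bigl[\max\{\mathrm{ex}(\hat{\mathcal A},\mathcal A),\mathrm{ex}(\mathcal A,\hat{\mathcal A})\}>\rho\bigr]\le2^{n+1}e^{-2N\rho^2}.\tag{9}$$

For an integer $1/\varepsilon\ge4$, the algorithm is as follows.

1. In the pre-processing phase, form $\tilde{\mathcal D}$ as in Section 4.
   - Replace $\mathcal A$ by the empirical law of $(n+1)\varepsilon^{-4}$ menus whose excess is at most $\varepsilon^2$ in both directions. Such menus exist by (9).
   - Round $q$ and the probabilities $\ell_j/T$ down to multiples of $\varepsilon^2/((n+1)T)$, moving the remainder to the empty set.
   - Store the resulting forecast $\mathcal S$ as the plan. If $\mathrm{OPT}(\mathcal D)<\varepsilon$, store the empty forecast instead.
2. In the online phase, run the price algorithm of $\mathcal S$ on the real visits.

THEOREM 3. *For all demands, every horizon $T$, every i.i.d. forecast $\mathcal D$ and every $\varepsilon\in(0,1/2]$, the algorithm above, run with a constant factor smaller $\varepsilon$ and with no bound on its running time, has the following properties.*

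- *The plan occupies $O(n\varepsilon^{-52})$ words. Between visits, the server keeps only the plan, the time and the residual demands.*
- *The expected delivery is at least $(1-\varepsilon)\mathrm{OPT}(\mathcal D)$.*
- *If the visits are instead i.i.d. from $\mathcal D'$, where $\mathrm{ex}(\mathcal D,\mathcal D')\le\rho$ and $\mathrm{ex}(\mathcal D',\mathcal D)\le\rho$, then the expected delivery is at least $(1-\varepsilon)\mathrm{OPT}(\mathcal D')-2\rho T$.*

PROOF. We prove the claims with loss $102\varepsilon$ and then rescale. The plan lists $(n+1)\varepsilon^{-4}$ menus of at most $5\varepsilon^{-48}$ contracts each, and at most $n+1$ integers bounded by $(n+1)T/\varepsilon^2$. This gives the size.

Suppose that $\mathrm{OPT}=\mathrm{OPT}(\mathcal D)\ge\varepsilon$. In either direction, $T$ times the excess between $\mathcal S$ and $\tilde{\mathcal D}$ is at most $\varepsilon^2\mu+\varepsilon^2$, which is at most $3\varepsilon\,\mathrm{OPT}$ by (7). Lemma 1 gives $\mathrm{OPT}(\mathcal S)\ge\mathrm{OPT}(\tilde{\mathcal D})-3\varepsilon\,\mathrm{OPT}$. Since $\mathrm{ex}(\tilde{\mathcal D},\mathcal D)=0$, Lemma 1(a) shows that the server delivers at least
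$$\mathrm{OPT}(\mathcal S)-T\,\mathrm{ex}(\mathcal S,\mathcal D)\ge\mathrm{OPT}(\tilde{\mathcal D})-6\varepsilon\,\mathrm{OPT}\ge(1-102\varepsilon)\mathrm{OPT}.$$

Suppose instead that $\mathrm{OPT}<\varepsilon$, and let $p=\Pr_{\mathcal D}[\Gamma\neq\emptyset]$. The server assigns the first nonempty visit, so it delivers at least $1-(1-p)^T\ge1-e^{-pT}$. This is less than $\varepsilon$, whence $pT\le2\varepsilon$. Therefore $1-e^{-pT}\ge(1-\varepsilon)pT\ge(1-\varepsilon)\mathrm{OPT}$.

Under $\mathcal D'$, either lower bound on the delivery falls by at most $\rho T$. Also, $\mathrm{OPT}(\mathcal D')\le\mathrm{OPT}(\mathcal D)+\rho T$ by Lemma 1(b). This proves the last claim. □

By (9), the last property applies with probability $1-\delta$ when the forecast is just a sample of $O((n+\log(1/\delta))/\rho^2)$ visits from the true distribution.

## 6. LIMITS OF SMALLER PLANS

We now show that the plan cannot be made asymptotically shorter, and that the server must look beyond the contracts in front of it.

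Call a server *local* if its decision at visit $t$ depends only on the forecast, its random coins, $t$, $\Gamma_t$, the residual demands in $\Gamma_t$, and the earlier visits that meet $\Gamma_t$. Serving by precomputed prices or priorities is local, even if they vary with time and filled contracts are skipped.

THEOREM 4. *Let $n$ be a sufficiently large multiple of $8$, let $T=n/2$, and let all demands be $1$. Consider a randomized server, with unlimited time and memory, that either receives at most $10^{-4}n\log_2n$ bits of plan or is local. On some i.i.d. forecast with neighborhoods of size at most two, its expected delivery is less than $(1-10^{-6})\mathrm{OPT}$.*

The instance formalizes the example of the introduction. Let $m=n/2$, and split $J$ into sets $J_1$ and $J_2$ of size $m$. A uniformly random bijection $\pi:J_1\to J_2$ gives each $a\in J_1$ a *partner* $\pi(a)$. Given $\pi$, a visit is:

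- with probability $0.495$, a *single* $\{b\}$, for a uniform $b\in J_2$;
- with probability $0.495$, a *pair* $\{a,\pi(a)\}$, for a uniform $a\in J_1$;
- with probability $0.01$, a *probe* $\{a,a'\}$, for uniform distinct $a,a'\in J_1$.

Each particular single or pair has probability $\lambda=0.495/m$. The prices below are those of this true forecast.

LEMMA 6. *Let $t\le m/2$. If $a$, $a'$ and $\pi(a)$ are unfilled and $\pi(a')$ is filled, then $\alpha_{ta'}-\alpha_{ta}\ge0.05$.*

PROOF. Consider any block $\{a,b\}$ with $b=\pi(a)$. Let $k$ and $l$ count its pair and single visits after time $t$. For $S\subseteq\{a,b\}$, let $f(S)$ be the expected size of a maximum matching of these visits into $S$. This size is attained online by giving pairs to $a$ first. Thus $f(\emptyset)=0$ and
$$f(\{a\})=\Pr[k\ge1],\qquad f(\{b\})=\Pr[k+l\ge1],$$
$$f(\{a,b\})=\Pr[k\ge1]+\Pr[l\ge1\text{ or }k\ge2].$$

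Let $S$ be the unfilled part of the block in state $r$, and let $U$ be the value of $V_t$ when the block is removed from $r$. Then
$$U+f(S)\le V_t(r)\le U+f(S)+0.02 .$$
For the lower bound, serve the block and the rest separately. For the upper bound, assignments outside the block earn at most $U$, and the expected number of probes containing $a$ is at most $0.02$.

It follows that the price of an unfilled $a$ is within $0.02$ of $f(S)-f(S\setminus\{a\})$. This difference equals $\Pr[k\ge1]$ if $b$ is filled. If $b$ is unfilled, it is smaller by
$$\Pr[k=1,\ l=0]=(m-t)\lambda(1-2\lambda)^{m-t-1}\ge0.2475/e>0.09 .$$
Applying this to the blocks of $a$ and $a'$ gives a gap of at least $0.09-0.04$. □

PROOF OF THEOREM 4. We may assume that the server never discards a visit with an unfilled eligible contract. To arrange this, simulate the given server, follow its choice when possible, and otherwise take the first unfilled eligible contract. The filled set always contains that of the simulation.

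By (1), the expected shortfall from the optimum is $\sum_t\mathbb E[g(\Gamma_t,\alpha_t)-G_t]$, and every term is nonnegative. Fix $t$ with $m/4<t\le m/2$, and condition on visit $t$ being a probe $\{a,a'\}$, listed in random order.

Let $E$ be the event that no earlier visit contains $a$ or $a'$. Let $W\subseteq J_2$ be the set of contracts seen in earlier singles, and let $\xi_a=\mathbf 1[\pi(a)\in W]$. On $E$, both $a$ and $a'$ are unfilled, and $\xi_a,\xi_{a'}$ indicate whether their partners are filled. Let $c$ be the server's choice and $c'$ the other contract.

Call the event $E\cap\{\xi_c=1,\xi_{c'}=0\}$ a *mistake*. By Lemma 6, a mistake costs at least $0.05$. Its probability satisfies
$$2\Pr[\text{mistake}]=\Pr[E,\ \xi_a\ne\xi_{a'}]+\mathbb E[\mathbf 1_E(\xi_c-\xi_{c'})].\tag{10}$$
The first event on the right occurs if exactly one earlier visit touches the two blocks and that visit is a single. For large $m$, its probability is therefore at least
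$$2(t-1)\lambda\,(1-2.02/m)^{t-2}\ge0.08 .$$

We claim that the second term in (10) has absolute value at most $0.04$. Let $\mathcal F$ consist of the plan, the server's coins, the kinds of the earlier visits, and the contents of the earlier pairs and probes. Given $\mathcal F$, the contents of the singles are uniform and independent of $\pi$ and of the current probe. On $E$, a local server's choice does not depend on those contents, so for a local server the term is zero by symmetry.

Now consider a server with a short plan. The plan has entropy at most $10^{-3}m\log m$, with logarithms to base $2$. Call $a\in J_1$ *hidden* if it has appeared in no earlier pair, and let $m'$ count the hidden contracts. Let $\zeta_a$ be the law of $\pi(a)$ given $\mathcal F$, and let $\theta_a$ be its largest atom. Given all of $\mathcal F$ except the plan, $\pi$ is uniform among $m'!$ bijections. Subadditivity of entropy and Fano's inequality give
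$$\mathbb E\log m'!-10^{-3}m\log m\le H(\pi\mid\mathcal F)\le\mathbb E\sum_{a\text{ hidden}}\bigl(1+(1-\theta_a)\log m\bigr).$$
Since $m^{m'}/m'!\le e^m$, we obtain
$$\frac1m\,\mathbb E\sum_{a\text{ hidden}}\theta_a\le10^{-3}+\frac3{\log m}.\tag{11}$$

Given everything the server has seen, the mean of $\xi_a$ is $\zeta_a(W)$. Given $\mathcal F$ alone, the events $\{b\in W\}$ have a common probability $\beta$ and are pairwise negatively correlated. So $\zeta_a(W)$ has conditional mean $\beta$ and variance at most $\frac14\sum_b\zeta_a(b)^2\le\theta_a/4$. On $E$, both $a$ and $a'$ are hidden. By Cauchy–Schwarz and (11),
$$\bigl|\mathbb E[\mathbf 1_E(\xi_c-\xi_{c'})]\bigr|\le2\,\mathbb E\bigl[\mathbf 1_{a\text{ hidden}}\,|\zeta_a(W)-\beta|\bigr]\le\sqrt{10^{-3}+3/\log m}\le0.04$$
for large $m$. This proves the claim.

By (10), a probe at any of the $m/4$ times considered is a mistake with probability at least $0.02$. Averaged over $\pi$, the shortfall is at least
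$$(m/4)\cdot0.01\cdot0.02\cdot0.05>10^{-6}m .$$
Some $\pi$ has at least this shortfall, and $\mathrm{OPT}\le T=m$. □

## 7. CONCLUSION

For i.i.d. visits and the objective of total delivery, a constant number of words per contract captures nearly everything that a forecast offers to an online algorithm, even when contracts ask for a single impression. What changes with small contracts is the content of the plan. Precomputed prices no longer suffice, but a sparse model of how the contracts compete does, provided that the server derives its prices from that model as contracts fill.

We have not tried to optimize the exponents of $1/\varepsilon$. Our proof uses stationarity when it pairs free visits with earlier assignments of the same type, and we leave time-varying forecasts and weighted objectives open. We also do not know whether a near-optimal compact plan can always be served in polynomial time.
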